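# Approximate Second-Order Conditions for Multi-Objective Optimal Control Can Fail on Manifolds of Positive Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Deng proved second-order necessary conditions for weak Pareto optimal solutions of control problems on complete, simply connected Riemannian manifolds, with no restriction on the curvature. We ask whether, for a fixed terminal time, these conditions extend in approximate form to problems that have no optimal solution. For every $n\ge4$ we construct a complete metric of positive Ricci curvature on $\mathbb R^n$, and a cost with bounded gradient and Hessian, for which they do not: every sufficiently nearly optimal process violates the second-order inequality by a fixed amount. Conversely, under Deng's bounds on the data, the extension holds if the Ricci curvature and the volumes of unit balls are bounded below, the latter by a positive constant. The proof rests on a uniform version of Jensen's lemma. A further example shows that Omori's maximum principle for the Hessian can fail under positive Ricci curvature already in dimension three.

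**Keywords** multi-objective optimal control, approximate second-order condition, Ricci curvature, Omori's maximum principle

**MSC (2020)** 49K15, 90C29, 53C21, 53C23

## 1 Introduction

Let $(M,g)$ be a complete connected Riemannian manifold of dimension $n\ge2$, with distance $\rho$ and Levi-Civita connection $\nabla$. Fix $T>0$, a nonempty closed convex set $U\subset\mathbb R^m$, and integers $r\ge1$, $j,k\ge0$. Put
$$\mathcal U=\{u\in L^2(0,T;\mathbb R^m): u(t)\in U\text{ a.e.}\}.$$
Given $\Phi=(\phi_0,\phi,\psi):M\times M\to\mathbb R^r\times\mathbb R^j\times\mathbb R^k$, write $\Phi[x]=\Phi(x(0),x(T))$. We consider the following problem.

**(MP)** Minimize $\phi_0[x]=(\phi_{0_1}[x],\dots,\phi_{0_r}[x])$ subject to
$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e. on }[0,T],\qquad u\in\mathcal U,\tag{1.1}$$
and to $\phi_i[x]\le0$ for $i=1,\dots,j$, and $\psi[x]=0$.

A pair $(u,x)$ satisfying (1.1) is called a *process*. The initial state is a variable of the problem, so a minimizing sequence may escape to infinity in $M$. For $a\in\mathbb R^r$, set
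$$D_a(x)=\max\Big\{0,\ \max_i(\phi_{0_i}[x]-a_i),\ \max_i\phi_i[x],\ \max_i|\psi_i[x]|\Big\}.$$

**Definition 1.1.** A vector $a$ is *approachable* if the infimum of $D_a$ over all processes is zero. It is a *limiting weak Pareto value* if it is approachable and $a-(s,\dots,s)$ is not approachable for any $s>0$.

Such values exist whenever $\phi_0$ is bounded below and the constraints can be met. If $j=k=0$, they include the values of all weak Pareto optimal solutions.

Deng [10, Theorem 2.2], continuing [8, 9, 11], obtained a second-order necessary condition for weak Pareto optimal solutions of (MP). It contains the curvature tensor, but it requires no curvature bound. It is natural to try to remove the assumption that an optimal solution exists. At first order this is the purpose of Ekeland's principle [12]. At second order, the Borwein–Preiss principle [3] serves in Hilbert spaces; see [1] for sequential second-order conditions in nonlinear programming.

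On a manifold, the case $f=0$ already leads to Omori's maximum principle [18]. This principle asks that each $C^2$ function bounded below have a minimizing sequence along which the gradient tends to zero and the Hessian is asymptotically nonnegative. Omori proved it under a lower bound on the sectional curvature. Yau [21] proved its analogue for the Laplacian under a lower bound on the Ricci curvature. Later work allows these bounds to decay at a controlled rate [16, 20], and a second-order variational principle on manifolds is given in [2].

The hypotheses of [10] lead to a different question, because they force the cost to have a bounded Hessian as a function of the initial state (Lemma 3.1). One might hope that a Ricci bound is then sufficient. We prove the following.

* It is not sufficient. The approximate conditions fail on $\mathbb R^n$, $n\ge4$, for an explicit complete metric with $\operatorname{Ric}>0$ and a suitable cost, whatever the dynamics allowed by those hypotheses (Theorem 2.1).
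* It becomes sufficient if the volumes of unit balls have a positive lower bound (Theorem 2.2).
* In the latter result one can drop neither the Ricci bound (Example 2.1) nor the bounds on the derivatives of the cost (Theorem 2.4).

We know of no earlier manifold of nonnegative Ricci curvature on which Omori's principle fails. Nor do we know an earlier Hessian principle derived from lower bounds on Ricci curvature and volume alone.

Our first metric is modelled on the warped products of Nabonnand [17]; see also Pan and Wei [19]. We let their core shrink along an axis. The positive result combines the contact-set method of Alexandrov and Jensen [14], used on manifolds by Cabré [4], with the structure theory of [5, 6, 7].

Section 2 states the results and Section 3 proves them. Section 4 collects the auxiliary formulas.

## 2 Main results

### 2.1 Notations and assumptions

We write $B_s(x)$ for a geodesic ball and $\lambda_{\min}$ for the least eigenvalue with respect to $g$. Our curvature convention is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. The vector dual to a covector $p$ is $\tilde p$. The letter $C$ denotes constants that may change from line to line.

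We use the assumptions of [10] in infinitesimal form. There are $K\ge1$ and $x_0\in M$ such that the following hold, uniformly for $u\in U$ and almost every $t$.

**(A1)** The map $f(t,x,u)\in T_xM$ is measurable in $t$ and $C^1$ in $(x,u)$, and $\Phi$ is $C^1$. The quantities $|f(t,x_0,u)|$, $|\nabla_xf|$ and $|\nabla\Phi|$ are at most $K$. The derivative $\nabla_uf$ is bounded over bounded subsets of $M$.

**(A2)** The maps $f(t,\cdot,\cdot)$ and $\Phi$ are $C^2$, with $|\nabla_x^2f|\le K$ and $|\nabla^2\Phi|\le K$. The derivatives $\nabla_u\nabla_xf$ and $\nabla_u^2f$ are bounded over bounded subsets of $M$.

Under (A1), equation (1.1) can be solved on $[0,T]$ from any initial or terminal state.

Fix a process $(\bar u,\bar x)$, along which all derivatives below are evaluated. Set
$$H(t,x,p,u)=p(f(t,x,u)),\qquad \mathcal L_\ell=\ell\cdot\Phi\quad(\ell\in\mathbb R^{r+j+k}).$$
The adjoint and variational equations are
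$$\nabla_{\dot{\bar x}}p=-p\circ\nabla_xf,\qquad p(T)=d_2\mathcal L_\ell,\tag{2.1}$$
$$\nabla_{\dot{\bar x}}X=\nabla_xf(X)+\nabla_uf(v).\tag{2.2}$$
Write $\Phi'(X)=\nabla_1\Phi(X(0))+\nabla_2\Phi(X(T))$. Let $D^2\mathcal L_\ell(X)$ be the Hessian of $\mathcal L_\ell$ on $M\times M$, evaluated twice on $(X(0),X(T))$. The quadratic form of [10] is
$$\mathcal Q_\ell(X,v)=\int_0^T\Big(\nabla_x^2H(X,X)+2\nabla_u\nabla_xH(X,v)+\nabla_u^2H(v,v)-R(\tilde p,X,f,X)\Big)dt+D^2\mathcal L_\ell(X).$$

Adjacent sets are taken in $L^2$. Thus, as $h\to0^+$,

* $v\in T^\flat_{\mathcal U}(\bar u)$ means $\operatorname{dist}(\bar u+hv,\mathcal U)=o(h)$;
* $\sigma\in T^{\flat(2)}_{\mathcal U}(\bar u,v)$ means $\operatorname{dist}(\bar u+hv+h^2\sigma,\mathcal U)=o(h^2)$.

### 2.2 Approximate conditions for problem (MP)

Let $I=\{0_1,\dots,0_r\}\cup\{i\in\{1,\dots,j\}:\phi_i[\bar x]\ge0\}$. A solution $(X,v)$ of (2.2) is a *singular direction* if
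$$v\in T^\flat_{\mathcal U}(\bar u),\qquad \phi_i'(X)\le0\ \ (i\in I),\qquad\psi'(X)=0.$$
A *multiplier* is a vector $\ell$ with $\sum|\ell_i|=1$, such that $\ell_i\le0$ for $i\in I$ and $\ell_i=0$ for $i\in\{1,\dots,j\}\setminus I$.

**Definition 2.1.** The process $(\bar u,\bar x)$ is an *$\varepsilon$-extremal at $a$* if $D_a(\bar x)\le\varepsilon$ and there are a multiplier $\ell$ and a function $e\in L^2(0,T;\mathbb R^m)$, with $\|e\|_2\le\varepsilon$, satisfying two conditions.

1. We have $|p(0)+d_1\mathcal L_\ell|\le\varepsilon$. For almost every $t$, $(\nabla_uH-e(t))(u-\bar u(t))\le0$ for all $u\in U$.
2. For every singular direction with $\int_0^T(\nabla_uH-e)(v)\,dt=0$ and every $\sigma\in T^{\flat(2)}_{\mathcal U}(\bar u,v)$,
$$2\int_0^T(\nabla_uH-e)(\sigma)\,dt+\mathcal Q_\ell(X,v)\le\varepsilon\big(\|X\|_\infty^2+\|v\|_2^2\big).\tag{2.3}$$

For $\varepsilon=0$, (2.3) is the inequality of [10, Theorem 2.2], and the integral condition on $v$ is automatic. In that theorem the multiplier may depend on the direction. Allowing this here would not affect our counterexamples, in which one direction violates (2.3) for all multipliers.

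The obstruction is a smooth function $w$ on $M$ with the following property.

**(W)** $w>0$ and $\inf w=0$; the quantities $w$, $|\nabla w|$ and $|\nabla^2w|$ are bounded; and for some $c>0$, $\lambda_{\min}(\nabla^2w)\le-c$ on $\{w<c\}$.

**Theorem 2.1.** *For each $n\ge4$ there are a complete smooth metric on $\mathbb R^n$ with $\operatorname{Ric}>0$ and a function $w$ satisfying (W).*

*On this manifold, take any $T,U,r$ and any $f$ satisfying (A1) and (A2). Let $j=k=0$ and $\phi_{0_i}[x]=w(x(T))$ for all $i$. Then (A1) and (A2) hold and $0$ is a limiting weak Pareto value, but for all sufficiently small $\varepsilon>0$ there is no $\varepsilon$-extremal at $0$.*

**Theorem 2.2.** *Assume (A1), (A2), and one of the following:*

*(i) the Ricci curvature is bounded below and $\inf_x\operatorname{vol}B_1(x)>0$;*

*(ii) the sectional curvature is bounded below.*

*Then there is an $\varepsilon$-extremal at $a$ for every limiting weak Pareto value $a$ and every $\varepsilon>0$.*

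Case (ii) uses Omori's argument and is included for comparison. Case (i) depends on the following uniform form of Jensen's lemma.

**Theorem 2.3.** *Given $n\ge2$ and $\kappa,\nu,s_0,K,c>0$, there is $\eta>0$ with the following property. Let $M$ be a complete $n$-manifold with $\operatorname{Ric}\ge-\kappa g$ and $\operatorname{vol}B_1(o)\ge\nu$. If $w$ is smooth on $B_{s_0}(o)$, with $w\ge0$, $w(o)\le\eta$ and $\Delta w\le K$, then*
$$\operatorname{vol}\{x\in B_{s_0}(o):\nabla^2w(x)\ge-cg\}\ge\eta.$$

### 2.3 Sharpness of the hypotheses

Theorem 2.1 shows that the volume bound cannot be dropped from Theorem 2.2(i). The next result concerns the bounds on the derivatives of $\Phi$.

**Theorem 2.4.** *There is a complete conformally flat metric on $\mathbb R^3$ with $\operatorname{Ric}>0$ and $\inf_x\operatorname{vol}B_1(x)>0$ that admits a bounded smooth function $w>0$ with $\inf w=0$ and $\lambda_{\min}(\nabla^2w)\le-1$ on $\{w<c\}$, for some $c>0$.*

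With $f=0$, $j=k=0$ and $\phi_{0_i}[x]=w(x(T))$, we have $\mathcal Q_\ell=-\nabla^2w$, so again there is no $\varepsilon$-extremal at $0$ for small $\varepsilon$. Theorems 2.1 and 2.4 also show that, among dimensions $n\ge2$, positive Ricci curvature implies Omori's principle only for $n=2$.

**Example 2.1.** The Ricci bound is needed, by an example of a classical kind (cf. [18, 20]). On $\mathbb R^n$ take $g=d\varrho^2+A^2g_{S^{n-1}}$, with $A=\varrho e^{\varrho^4/4}$. Since $A'\ge1$ and $A''\ge0$, this is a Cartan–Hadamard manifold, and its unit balls have at least Euclidean volume. For $w=(1+\varrho^2)^{-1}$, the tangential eigenvalues of $\nabla^2w$ equal
$$w'A'/A=-2(1+\varrho^4)(1+\varrho^2)^{-2}\in[-2,-1].$$
Thus (W) holds, and Lemma 3.2 below applies.

**Remark 2.1.** The failure also occurs for conflicting objectives. Take the product of the manifold in Theorem 2.1 with a line, so that $\operatorname{Ric}\ge0$. Use the dynamics $\dot x=0$, $\dot y=u\in[-1,1]$ and the two objectives $w(x(T))\pm(y(T)-y(0))$. Each $a=(s,-s)$ with $|s|\le T$ is a limiting weak Pareto value, and $D_a\le\varepsilon$ forces $w\le\varepsilon$. The proof of Lemma 3.2 excludes $\varepsilon$-extremals at all these values for small $\varepsilon$.

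**Remark 2.2.** We do not know whether the volume bound can be removed from Theorem 2.2(i) when $n=3$. We do not treat free terminal time.

## 3 Proofs of the main results

### 3.1 Variations of a process

Let $E(y,u)=\Phi[x]$, where $x$ solves (1.1) with $x(0)=y$. By Gronwall's inequality, $E$ is continuous on $M\times\mathcal U$. The expansion below is the one used in [9, 10].

**Lemma 3.1.** *Assume (A1) and (A2). Let $u_h=\bar u+hv+h^2\sigma_h\in\mathcal U$, where $\sigma_h\to\sigma$ in $L^2$ as $h\to0^+$. Let $X$ solve (2.2) with $X(0)=W$. Then*
$$E(\exp_{\bar x(0)}hW,u_h)=\Phi[\bar x]+h\Phi'(X)+\tfrac12h^2\Phi''+o(h^2),$$
*where, for every $\ell\in\mathbb R^{r+j+k}$,*
$$\ell\cdot\Phi'(X)=(p(0)+d_1\mathcal L_\ell)(W)+\int_0^T\nabla_uH(v)\,dt,\qquad \ell\cdot\Phi''=2\int_0^T\nabla_uH(\sigma)\,dt+\mathcal Q_\ell(X,v).\tag{3.1}$$
*Moreover,*
$$|R(\tilde p,X,f,X)|\le2K|p||X|^2,\tag{3.2}$$
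*and the first two covariant derivatives of $E(\cdot,u)$ are bounded on $M$, uniformly in $u$.*

*Proof.* Embed a neighborhood of $\bar x([0,T])$ in a Euclidean space and extend $f$. The perturbed trajectories $x_h$ satisfy $(x_h-\bar x)/h\to X$ uniformly, and $(u_h-\bar u)/h\to v$ in $L^2$. The second derivatives of $f$ are bounded along the segments in Taylor's formula, since $U$ is convex. The second-order remainder, divided by $h^2$, therefore converges in $L^1$ by Vitali's theorem. Gronwall's inequality gives a second-order expansion of $x_h$, uniformly in $t$.

Let $Z$ be the covariant acceleration in $h$ of this expansion at $h=0$. Commuting the derivatives in $t$ and $h$ gives $Z(0)=0$ and
$$\nabla_{\dot{\bar x}}Z=\nabla_xf(Z)+2\nabla_uf(\sigma)+\nabla_x^2f(X,X)+2\nabla_u\nabla_xf(X,v)+\nabla_u^2f(v,v)+R(f,X)X.$$
Pairing this equation and (2.2) with $p$, and integrating, proves (3.1).

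The Ricci identity $R(Y,X)f=\nabla^2_{Y,X}f-\nabla^2_{X,Y}f$ gives (3.2). Finally, $E(\cdot,u)$ is $C^2$ by differentiable dependence on initial data. For $v=\sigma=0$ we have $\|X\|_\infty\le e^{KT}|W|$ and $\|p\|_\infty\le Ke^{KT}|\ell|$, so (3.1) and (3.2) give the last assertion. $\square$

**Lemma 3.2.** *If a complete manifold carries a function satisfying (W), then the second part of Theorem 2.1 holds on it.*

*Proof.* The terminal state can be any point, so $0$ is a limiting weak Pareto value. Let $w(\bar x(T))\le\varepsilon<c$. For every multiplier, $\mathcal L_\ell(x_1,x_2)=-w(x_2)$.

Since $w\ge0$ and its Hessian is bounded, Taylor's formula along geodesics gives $|\nabla w|^2\le Cw$. Hence $\|p\|_\infty\le C\sqrt\varepsilon$.

Choose a unit vector $X(T)$ with $\nabla^2w(X(T),X(T))\le-c$, and fix its sign so that $dw(X(T))\le0$. Solve (2.2) backwards with $v=0$. This is a singular direction with $\|X\|_\infty\le e^{KT}$. By (A2) and (3.2),
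$$\mathcal Q_\ell(X,0)\ge c-C\sqrt\varepsilon.$$
For small $\varepsilon$ this contradicts (2.3) with $\sigma=0$. $\square$

### 3.2 Proof of Theorem 2.1

By Lemma 3.2, it suffices to construct $g$ and $w$.

*Step 1. The metric.* Write points of $\mathbb R^{n-1}\times\mathbb R$ as $(\xi,z)$. Set $\varrho=|\xi|$, $d=n-2\ge2$, $\gamma=1/20$, and
$$\delta=\frac1{1+z^2},\qquad S=\sqrt{\varrho^2+\delta^2},\qquad N=1+z^2+\varrho^4.$$
For a large constant $\Lambda$, define
$$g=d\varrho^2+A^2g_{S^d}+B^2dz^2,\qquad A=\varrho\,(1+\varrho^2N^2)^{-\gamma/2},\qquad B=\Lambda S^{-\gamma}.\tag{3.3}$$
The functions $A/\varrho$ and $B$ are smooth and positive in $(\varrho^2,z)$, and $A/\varrho=1$ on the axis. Hence $g$ is smooth. It is complete, because $\varrho$ is $1$-Lipschitz and $B$ has a positive lower bound wherever $\varrho$ is bounded.

*Step 2. The Ricci curvature.* We compute for $\varrho>0$. Put
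$$\mathsf D=\varrho\partial_\varrho,\qquad\tau=\frac\delta S,\qquad\theta=\frac{\varrho^2}{S^2}=1-\tau^2,\qquad\omega=\frac{\varrho^2N^2}{1+\varrho^2N^2}.$$
We have $\theta\le\omega\le4\theta$. For the upper bound, use $N\le2/\delta$ when $\varrho\le1$ and $\theta\ge1/2$ when $\varrho\ge1$. Next,
$$\alpha:=\mathsf D\log A=1-\gamma\omega(1+4\varrho^4/N),\qquad \mathsf D\log B=-\gamma\theta.$$
Thus $\frac34\le\alpha\le1-\gamma\theta$, $\mathsf D\alpha\le0$ and $0<A_\varrho\le1$. It follows that
$$\varrho^2\frac{A_{\varrho\varrho}}A=\mathsf D\alpha-\alpha(1-\alpha)\le-\tfrac34\gamma\theta,\qquad \varrho^2\frac{A_\varrho B_\varrho}{AB}\le-\tfrac34\gamma\theta,$$
$$\varrho^2\frac{B_{\varrho\varrho}}B=\gamma\theta\big((2+\gamma)\theta-1\big)\le\gamma(1+\gamma)\theta.$$
Decompose $\operatorname{Ric}=\operatorname{Ric}^0+\operatorname{Ric}^1$ as in Proposition 4.1. These inequalities give
$$\varrho^2\operatorname{Ric}^0\ge\gamma\big(\tfrac32-1-\gamma\big)\theta\,g\ge\tfrac1{50}\theta\,g.\tag{3.4}$$

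To estimate $\operatorname{Ric}^1$, let $\beta=\partial_z\log A=-\gamma\omega N_z/N$. We use
$$|N_z|/N\le2N^{-1/2},\qquad N_{zz}=2,\qquad N\ge\tfrac12(1+\varrho^2)^2,$$
together with $|\mathsf D\omega|\le10\omega$ and $|\omega_z|\le2\omega|N_z|/N$. These give
$$|\beta|+|\mathsf D\beta|\le\frac{C\theta}{1+\varrho^2},\qquad|\beta_z|\le\frac{C\theta}{(1+\varrho^2)^2}.$$
Also,
$$|\partial_z\log B|=\gamma\tau^2\frac{|\delta'|}\delta\le\frac1{1+\varrho^2},\qquad\frac\varrho B\le\frac{1+\varrho^2}\Lambda.$$
By Proposition 4.1, the entries of $\varrho^2\operatorname{Ric}^1$ are combinations, with constant coefficients, of
$$\frac\varrho B\big(\mathsf D\beta+(\alpha+\gamma\theta)\beta\big),\qquad\frac{\varrho^2}{B^2}\big(\beta_z+\beta^2-\beta\,\partial_z\log B\big),\qquad\frac{\varrho^2}{B^2}\beta^2.$$
For $\Lambda\ge1$, each has absolute value at most $C\theta/\Lambda$, with $C$ independent of $\Lambda$. Fix $\Lambda$ large. Then (3.4) yields
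$$\operatorname{Ric}\ge\frac{g}{100\,S^2}.$$
By continuity this also holds on the axis.

*Step 3. The function.* Define
$$w_0=Q+\Psi(z),\qquad Q=(S-2\delta)^2,\qquad\Psi(z)=\Lambda\int_z^\infty\delta(s)^{1-\gamma}ds.$$
The integral converges, $w_0>0$, and $\inf w_0=0$. Given $z_0$, a sufficiently low sublevel set of $w_0$ lies in $\{\varrho\le1,\ z\ge z_0\}$. The asymptotic statements that follow refer to $z\to+\infty$, uniformly for $0<\varrho\le1$.

As a function of $(\varrho,\delta)$, $Q$ is smooth away from the origin and homogeneous of degree two. Since $\delta'/\delta\to0$ and $\delta''\to0$, we get $Q_z=o(S)$, $Q_{\varrho z}=o(1)$ and $Q_{zz}=o(1)$. Furthermore,
$$Q_\varrho=2\varrho(1-2\tau),\qquad Q_{\varrho\varrho}=2-4\tau^3,\qquad\Psi'/B=-\delta^{1-\gamma}S^\gamma.$$
We also have $1/B\le C$, $|B_\varrho/B|\le1/S$, $\beta=o(1)$ and $\partial_z\log B=o(1)$. Formula (4.1) therefore gives, in an orthonormal frame,
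$$\nabla^2w_0=\begin{pmatrix}2-4\tau^3&-\gamma\tau^{1-\gamma}\sqrt{1-\tau^2}&0\\-\gamma\tau^{1-\gamma}\sqrt{1-\tau^2}&-2\gamma(1-\tau^2)(1-2\tau)&0\\0&0&2\alpha(1-2\tau)I_d\end{pmatrix}+o(1).\tag{3.5}$$
This matrix is continuous in $(\tau,\alpha)\in[0,1]\times[\frac34,1]$, and it always has a negative eigenvalue:

* for $\tau<1/2$, its second diagonal entry is negative;
* for $\tau>1/2$, its last block is negative;
* for $\tau=1/2$, its upper $2\times2$ block has negative determinant.

By compactness, its least eigenvalue has a negative upper bound. Hence there are $c_0,c_1>0$ such that, on $\{w_0\le c_0\}$, the gradient and Hessian of $w_0$ are bounded and $\lambda_{\min}(\nabla^2w_0)\le-c_1$. Points on the axis are again covered by continuity.

Finally, choose a smooth nondecreasing function $\chi$ that is the identity on $[0,c_0/2]$ and constant on $[c_0,\infty)$. Then $w=\chi(w_0)$ satisfies (W). $\square$

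### 3.3 Proof of Theorem 2.4

Write $x=(\xi,z)\in\mathbb R^2\times\mathbb R$. In this subsection, set
$$\varrho=|\xi|,\quad\delta=\frac1{\cosh z},\quad S=\sqrt{\varrho^2+\delta^2},\quad\tau=\frac\delta S,\quad N=1+|x|^2,\quad\mu=\mu_0N^{-3},$$
where $0<\mu_0\le1$. Define
$$g=e^{2\Theta}|dx|^2,\qquad\Theta=-\tfrac14\log N-\mu S^{3/5}.$$
The term $\mu S^{3/5}$ is bounded, so $g$ is bi-Lipschitz to $N^{-1/2}|dx|^2$. Hence $g$ is complete. The unit ball at $x$ contains a Euclidean ball of radius comparable to $N(x)^{1/4}$, so its volume has a positive lower bound.

*Step 1. The Ricci curvature.* We use (4.2), with Euclidean derivatives denoted by $\partial$. The term $-\frac14\log N$ alone gives the radial eigenvalue $2N^{-2}$ and tangential eigenvalues at least $\frac34N^{-1}$.

The Hessian $\partial_\xi^2S^{3/5}$ has eigenvalues $\frac35S^{-7/5}$ and $\frac35S^{-7/5}(1-\frac75\varrho^2/S^2)$. Thus, as a form on $\mathbb R^3$,
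$$\partial_\xi^2S^{3/5}+(\Delta_\xi S^{3/5})I\ge\tfrac3{25}S^{-7/5}I.$$
The first two derivatives of $\delta$ and $\mu$ are $O(\delta)$ and $O(\mu)$, respectively. Putting $\mathcal E=\mu S^{-2/5}(1+S)$, we obtain
$$\operatorname{Ric}\ge\Big(\tfrac34N^{-2}+\tfrac3{25}\mu S^{-7/5}-C(\mathcal E+\mathcal E^2)\Big)I,$$
with $C$ independent of $\mu_0$. For $S$ below a small absolute constant, the second term absorbs the error. Elsewhere $\mathcal E\le C\mu_0N^{-2}$, and the first term absorbs the error if $\mu_0$ is small. Hence $\operatorname{Ric}>0$.

*Step 2. The function.* Let $\Psi$ be smooth, positive and decreasing, with $\Psi(z)=1/z$ for $z\ge1$. Set
$$w_0=Q+\Psi,\qquad Q=\delta^{-2/3}(S-2\delta)^2.$$
Then $w_0>0$ and $\inf w_0=0$. On low sublevel sets, $z$ is large and $S\le2\delta^{1/3}$. There, as $z\to+\infty$,
$$\Theta_\varrho=-\big(\tfrac35+o(1)\big)\mu S^{-7/5}\varrho,\qquad\Theta_z=o(1),\qquad\mu\asymp z^{-6},$$
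$$Q_\varrho=2\delta^{-2/3}\varrho(1-2\tau),\qquad |Q_z|+|Q_{zz}|+S|Q_{\varrho z}|+S^2|Q_{\varrho\varrho}|\le C\delta^{-2/3}S^2\le4C.$$
Let $h$ denote the $g$-Hessian of $w_0$ in the Euclidean orthonormal cylindrical frame $(e_\varrho,e_\varphi,e_z)$. By (4.2), $h_{\varrho\varrho}=O(\delta^{-2/3})$ and
$$h_{\varphi\varphi}=(2+o(1))\delta^{-2/3}(1-2\tau)+O(1),$$
$$h_{zz}=-\big(\tfrac65+o(1)\big)\mu\,\delta^{-2/3}S^{3/5}(1-\tau^2)(1-2\tau)+O(1).$$
If $\tau\ge3/4$, then $h_{\varphi\varphi}\to-\infty$. If $\tau\le1/4$, then $h_{zz}\le-C^{-1}z^{-6}\delta^{-1/15}+C\to-\infty$.

In the remaining range, $\varrho\asymp S\asymp\delta$ and $\partial_zw_0=-(1+o(1))z^{-2}$. Therefore
$$|h_{\varrho z}|=|Q_{\varrho z}-\Theta_\varrho\,\partial_zw_0-\Theta_zQ_\varrho|\ge C^{-1}z^{-8}\delta^{-2/5}.$$
For a suitable sign, the value of $h$ on $e_z\pm\delta^{3/10}e_\varrho$ is at most
$$C\delta^{-1/15}-C^{-1}z^{-8}\delta^{-1/10},$$
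which tends to $-\infty$.

Since $e^{2\Theta}\le1$, we conclude that $\lambda_{\min}(\nabla^2w_0)\le-1$ on a low sublevel set, including the axis by continuity. Truncate $w_0$ as in Section 3.2. $\square$

### 3.4 Proof of Theorem 2.3

We use the Bishop–Gromov inequality, the Poincaré inequality, and the gradient and mean value estimates for harmonic functions under a lower Ricci bound [15]. We also use three results on sequences of complete pointed $n$-manifolds $(M_i,g_i,o_i)$ with a common lower Ricci bound and $\inf_i\operatorname{vol}B_1(o_i)>0$. Convergence is in the pointed Gromov–Hausdorff sense.

**(F1)** ([6, Section 5] and the splitting theorem of [5].) A subsequence converges. Every tangent cone of the limit is a metric cone of dimension $n$. We write it as $\mathbb R^l\times C(Y)$, where $0\le l\le n$, based at $(0,\text{vertex})$. At a point of such a cone outside $\mathbb R^l\times\{\text{vertex}\}$, every tangent cone has the form $\mathbb R^{l+1}\times C(Y')$.

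**(F2)** ([5, Section 4], [7, Section 6].) Suppose that $\operatorname{Ric}\ge-o(1)$ and that the limit is a metric cone with a vertex at $z$. On any ball of fixed radius about $o_i$, there are smooth functions $h_i$ with uniformly bounded gradients such that $\Delta h_i=n$, $h_i\to\frac12\rho(z,\cdot)^2$ uniformly, and
$$\int\Big(|\nabla^2h_i-g_i|^2+\big||\nabla h_i|^2-2h_i\big|\Big)\to0.$$

**(F3)** ([5] and the canonical Reifenberg theorem [7, Theorem 7.10].) Suppose that $\operatorname{Ric}\ge-o(1)$ and that the limit is $\mathbb R^n$. For large $i$ there are harmonic maps $b_i:B_2(o_i)\to\mathbb R^n$, with $b_i(o_i)=0$ and $|\nabla b_i^a|\le2$, such that
$$\int_{B_2(o_i)}\Big(|\nabla^2b_i|^2+\sum_{a,a'}\big|\langle\nabla b_i^a,\nabla b_i^{a'}\rangle-\delta_{aa'}\big|\Big)\to0.$$
On $B_1(o_i)$, the map $b_i$ is a diffeomorphism onto its image, and
$$|b_i(x)-b_i(x')|\ge\tfrac12\rho(x,x')^{1+1/n}.\tag{3.6}$$

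Call a sequence $(M_i,g_i,o_i,w_i)$ *bad* if, for some fixed positive $\kappa,\nu,s_0,K,c$, it satisfies the curvature and volume hypotheses of Theorem 2.3 and
$$w_i\ge0,\quad\Delta w_i\le K,\quad w_i(o_i)\to0,\quad\operatorname{vol}\{x\in B_{s_0}(o_i):\nabla^2w_i\ge-cg_i\}\to0.$$
We must show that no bad sequence exists.

Replacing $(g_i,w_i)$ by $(s^{-2}g_i,s^{-2}w_i)$ preserves the eigenvalues of the Hessian. Given a convergent bad sequence, choose scales tending to zero and then indices tending to infinity sufficiently fast. This produces a bad sequence with $s_0=3$ and $\operatorname{Ric}\ge-o(1)$, converging to any prescribed tangent cone at the limit of $o_i$. The volume bound is preserved by Bishop–Gromov. We call such a sequence *conical*.

**Lemma 3.3.** *If a conical bad sequence converges to $\mathbb R^l\times C(Y)$ and $C(Y)$ is not a point, then some conical bad sequence converges to a cone $\mathbb R^{l+1}\times C(Y')$.*

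*Proof.* The idea is to move the minimum off $\mathbb R^l\times\{\text{vertex}\}$ by subtracting an almost convex function. Let $y\in\mathbb R^l$ be the Euclidean coordinate and $\varrho$ the radial coordinate of $C(Y)$. We suppress the index $i$ on functions.

Every point $(\xi,\text{vertex})$ is a vertex of the product cone. Let $h^\xi$ be the corresponding function from (F2) on $B_4(o_i)$. With $e_1,\dots,e_l$ the standard basis, put
$$h=h^0,\qquad b^a=h-h^{e_a}+\tfrac12,\qquad q=h-\tfrac12|b|^2.$$
Then $b$ is harmonic, $b\to y$ and $q\to\varrho^2/2$ uniformly, and $\nabla^2b\to0$ in $L^2$.

For fixed $\xi$, the function $h^\xi-(h-\xi\cdot b+\frac12|\xi|^2)$ is harmonic and tends uniformly to zero. Its gradient therefore tends uniformly to zero on $B_3(o_i)$. By (F2),
$$\Big|\nabla h-\sum_a\xi_a\nabla b^a\Big|^2-2h+2\xi\cdot b-|\xi|^2\to0\quad\text{in }L^1(B_3(o_i)).$$
Comparing coefficients in $\xi$ shows that each of the following tends to zero in $L^1$:
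$$\langle\nabla b^a,\nabla b^{a'}\rangle-\delta_{aa'},\qquad\langle\nabla q,\nabla b^a\rangle,\qquad|\nabla q|^2-2q,\qquad\nabla^2q-g_i+\sum_adb^a\otimes db^a.\tag{3.7}$$

For a fixed $\tau\in(0,1)$, let $S=(\tau^2+2q)^{1/2}$. For large $i$ this function is smooth, with uniformly bounded Laplacian, and
$$\nabla^2S=S^{-1}\big(\nabla^2q-S^{-2}dq\otimes dq\big).$$
Outside sets whose volumes tend to zero, the errors (3.7) tend uniformly to zero. There, up to $o(1)$, $\nabla^2q$ is an orthogonal projection whose range contains $\nabla q$, and $|\nabla q|^2\le S^2$. Consequently, outside such sets,
$$\nabla^2S\ge-o(1)g_i,\qquad\nabla^2h=g_i+o(1).\tag{3.8}$$

Let $\theta=c/4$, and for a small $s>0$ take $\tau=s/16$. Define
$$W=w+\theta h-\tfrac14\theta S.$$
Choose points $x_i$ converging to a point with $y=0$ and $\varrho=s/2$. On $B_{s/4}(x_i)\subset B_s(o_i)$ we have $S\ge s/4-o(1)$. This smaller ball has volume at least $C^{-1}s^n$. Proposition 4.3, applied on $B_s(o_i)$, shows that it contains a point where $w\le Cs^2+o(1)$, with $C$ independent of $s$. Fixing $s$ small enough gives
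$$\min_{\overline B_2(o_i)}W\le Cs^2-\frac{\theta s}{16}+o(1)\le-\frac{\theta s}{32}+o(1).\tag{3.9}$$

At distance $d\le2$ from $o_i$,
$$W\ge\theta\big(\tfrac12d^2-\tfrac14(1+d)\big)-o(1).$$
So for large $i$, a minimum point $o_i'$ lies in $B_{3/2}(o_i)$. Since $w\ge0$ and $h\ge-o(1)$, (3.9) also gives $S(o_i')\ge2\tau-o(1)$. Every limit point $o'$ of $o_i'$ therefore satisfies $\varrho(o')>0$.

The functions $W-W(o_i')$ are nonnegative on $B_{1/2}(o_i')$ and have a common upper bound on their Laplacians. By (3.8), outside sets of vanishing volume, $\nabla^2W\ge-\frac c2g_i$ implies $\nabla^2w\ge-cg_i$. They thus form a bad sequence based at $o_i'$. Rescale at $o'$ and apply (F1). $\square$

**Lemma 3.4.** *No conical bad sequence converges to $\mathbb R^n$.*

*Proof.* Suppose one does. Take $b=b_i$ from (F3), and choose $\epsilon_i\to0^+$ so that the integral there is at most $\epsilon_i^2$. All constants below are independent of $i$. With $\theta=c/4$, put
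$$F_\xi=w+\tfrac12\theta|b|^2-\xi\cdot b,\qquad|\xi|\le\xi_0:=\theta/512.$$
We have $\Delta F_\xi\le C$ and $F_\xi(o_i)\to0$. By (3.6), $|b|\ge1/128$ on $\overline B_1(o_i)\setminus B_{1/8}(o_i)$, so $F_\xi$ has a fixed positive lower bound there. For large $i$, all its minimum points in $\overline B_1(o_i)$ therefore lie in $B_{1/8}(o_i)$.

Let $\Gamma$ be the compact set of these minimum points, for all $|\xi|\le\xi_0$. Define the smooth map
$$\mathcal T=\big(\operatorname{grad}_y[\,w(b^{-1}(y))+\tfrac12\theta|y|^2\,]\big)\circ b.$$
A minimum point $x$ of $F_\xi$ satisfies $\mathcal T(x)=\xi$. Thus $\mathcal T(\Gamma)$ is the closed Euclidean ball of radius $\xi_0$.

*Step 1. A Hölder estimate.* Let $x,x'\in\Gamma$ be distinct, with images $\xi,\xi'$, and put $s=\rho(x,x')<1/4$. Apply Proposition 4.3 to $F_\xi-F_\xi(x)$ on $B_{2s}(x)$, and to $F_{\xi'}-F_{\xi'}(x')$ on $B_{3s}(x')$. Both functions are nonnegative and have average at most $Cs^2$ on $B_{2s}(x)$.

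Their difference is the harmonic function $(\xi'-\xi)\cdot b+\text{const}$. By the mean value estimate, its oscillation on $B_s(x)$ is at most $Cs^2$. By (3.6), $b(B_s(x))$ contains a Euclidean ball of radius $\frac12s^{1+1/n}$. Hence
$$|\mathcal T(x)-\mathcal T(x')|\le C\rho(x,x')^{1-1/n}.\tag{3.10}$$

*Step 2. Removal of a small set.* Let $Z$ be the set of $x\in B_{1/8}(o_i)$ such that
$$\int_{B_s(x)}|\nabla^2b|^2>\epsilon_is^{n-1}\quad\text{for some }s\in(0,1].$$
Vitali's covering lemma covers $Z$ by balls of radii $5s_\lambda$ with $\sum_\lambda s_\lambda^{n-1}\le\epsilon_i$. By (3.10), $\mathcal T(\Gamma\cap Z)$ has Lebesgue measure at most $C\epsilon_i$.

If $x\in B_{1/8}(o_i)\setminus Z$, the Poincaré inequality shows that the averages of $\langle\nabla b^a,\nabla b^{a'}\rangle$ on $B_s(x)$ and $B_{s/2}(x)$ differ by at most $C(\epsilon_is)^{1/2}$. Summing over dyadic $s\le1$ gives
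$$|\langle\nabla b^a,\nabla b^{a'}\rangle(x)-\delta_{aa'}|\le C\sqrt{\epsilon_i}.\tag{3.11}$$

*Step 3. The area formula.* At $x\in\Gamma\setminus Z$, with $\xi=\mathcal T(x)$, the Hessian of $F_\xi$ is nonnegative and has bounded trace. Since $x$ is a critical point, this Hessian equals $\langle d\mathcal T(\cdot),db(\cdot)\rangle$. By (3.11), the Jacobian of $\mathcal T$ at $x$ is bounded. The area formula and Step 2 now give $\operatorname{vol}(\Gamma\setminus Z)\ge C^{-1}$ for large $i$.

On this set,
$$\nabla^2w=\nabla^2F_\xi-\theta\sum_adb^a\otimes db^a-\sum_a(\theta b^a-\xi_a)\nabla^2b^a\ge-\big(2\theta+C|\nabla^2b|\big)g_i.$$
By Chebyshev's inequality, $\nabla^2w\ge-cg_i$ on all of it except a subset of volume $O(\epsilon_i^2)$. This contradicts badness. $\square$

If a bad sequence existed, (F1) would give a conical one. At most $n$ applications of Lemma 3.3 would give one converging to $\mathbb R^n$, contrary to Lemma 3.4. This proves Theorem 2.3. $\square$

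### 3.5 Proof of Theorem 2.2

A function $V$ is called $L$-semiconcave if $V(\gamma(s))-Ls^2/2$ is concave along every unit speed geodesic $\gamma$.

**Lemma 3.5.** *Assume (i) or (ii) of Theorem 2.2. Let $V$ be bounded below and $L$-semiconcave, where $L>0$. For each $\delta>0$ there are a point $y_1$ and a $C^2$ function $\chi\le V$, defined near $y_1$, such that*
$$\chi(y_1)=V(y_1)\le\inf V+\delta,\qquad|d\chi(y_1)|\le\delta,\qquad\nabla^2\chi(y_1)\ge-\delta g.$$

*Proof.* Normalize $\inf V=0$. The function $V$ is locally Lipschitz and, by Alexandrov's theorem, has a second-order Taylor expansion almost everywhere. Following a geodesic in the direction $-\nabla V$ gives $|\nabla V|^2\le2LV$ at points of differentiability. Thus $\sqrt V$ is globally Lipschitz.

Assume (i). We can choose $s_0>0$ so that $V\le\delta$ and $|\nabla V|\le\delta$ on $B_{s_0}(o)$ whenever $V(o)$ is sufficiently small. Let $\eta$ be given by Theorem 2.3, with Laplacian bound $n(L+1)$ and $c=\delta/2$. Choose such a point $o$ with $V(o)<\eta$.

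Let $V_\tau(x)=\int_{T_xM}V(\exp_x\tau\xi)\,\zeta(|\xi|)\,d\xi$ be the Riemannian convolution with a smooth nonnegative radial mollifier. It is nonnegative and converges locally uniformly to $V$. By Greene and Wu [13], the convolutions of a concave function have Hessian at most $o(1)g$ on compact sets. Subtracting smooth functions locally, we get $\nabla^2V_\tau\le(L+1)g$ on $B_{s_0}(o)$ for small $\tau$.

Moreover, $\nabla^2V_\tau\to\nabla^2V$ wherever $V$ has a second-order expansion. Indeed, the remainder is $o(\tau^2)$ on the support of the kernel, whose second derivatives are $O(\tau^{-n-2})$.

By Theorem 2.3, $\nabla^2V_\tau\ge-\frac\delta2g$ on a subset of $B_{s_0}(o)$ of volume at least $\eta$. The upper limit of these sets along a sequence $\tau\to0$ also has volume at least $\eta$. It contains a point $y_1$ where $V$ has a second-order expansion, and there $\nabla^2V\ge-\frac\delta2g$. Take for $\chi$ the Taylor polynomial in normal coordinates minus $\frac\delta4\rho(y_1,\cdot)^2$.

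Assume (ii). Choose $o$ with $V(o)\le\delta$, and let $y_1$ minimize $V+\eta(1+\rho(o,\cdot)^2)^{1/2}$. Then $V(y_1)\le\delta$. By Hessian comparison and Calabi's argument at the cut locus, $(1+\rho(o,\cdot)^2)^{1/2}$ has a smooth upper support function at $y_1$ with gradient at most $1$ and Hessian at most $Cg$. Multiplying it by $-\eta$ and adding a constant gives $\chi$, provided $\eta$ is small. $\square$

We now prove the theorem in three steps.

*Step 1. Penalization.* Fix $s>0$. For $y\in\mathbb R^{r+j+k}$, define
$$P(y)=\Big(\sum_{i=1}^r(y_{0_i}-a_i+s)_+^3+\sum_{i=1}^j(y_i)_+^3+\sum_{i=1}^k|y_{\psi_i}|^3\Big)^{1/3}.$$
Where $P>0$, it is $C^2$, and direct differentiation gives
$$\sum_i|\partial_iP|^{3/2}=1,\qquad P''(\zeta,\zeta)\le\frac2P\sum_i|\partial_iP|^{1/2}\zeta_i^2.\tag{3.12}$$
Put $G=P\circ E$ and $\mu=\inf G$. Definition 1.1 gives $0<\mu\le rs$, and $D_a\le G$. By Lemma 3.1 and (3.12), the Hessians of $G(\cdot,u)$ have a common upper bound. Hence
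$$V(y)=\inf_{u\in\mathcal U}G(y,u)$$
is semiconcave on $M$, with infimum $\mu$.

*Step 2. A perturbed minimum.* For $\delta>0$, take $y_1$ and $\chi$ from Lemma 3.5. Identify a small closed ball $B$ about $y_1$ with a Euclidean ball by normal coordinates $\xi$. The function
$$F(y,u)=G(y,u)-\chi(y)+\delta|\xi(y)|^2$$
is continuous on the closed subset $B\times\mathcal U$ of $\mathbb R^n\times L^2$. It satisfies $F\ge\delta|\xi|^2$ and $\inf F=0$.

We use the Hilbert space form of the Borwein–Preiss principle [3]. For every $\lambda>0$, it gives points $\bar z=(\bar y,\bar u)$ and $\hat z=(\hat\xi,\hat u)$ such that $F(\bar z)<\delta\lambda^2$, $\|\bar z-\hat z\|<\lambda$, and $\bar z$ minimizes $F+\delta\|\cdot-\hat z\|^2$ on $B\times\mathcal U$.

In particular, $|\xi(\bar y)|<\lambda$. For small $\lambda<1$, the point $\bar y$ is interior to $B$, and $\bar z$ minimizes
$$G(y,u)+\pi(y)+\delta\|u-\hat u\|_2^2,\qquad\pi=-\chi+\delta|\xi|^2+\delta|\xi-\hat\xi|^2,\tag{3.13}$$
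with
$$G(\bar z)\le\mu+2\delta,\qquad|d\pi(\bar y)|\le2\delta,\qquad\nabla^2\pi(\bar y)\le6\delta g.$$

*Step 3. The conditions.* Let $(\bar u,\bar x)$ be the process with $\bar x(0)=\bar y$. Set
$$\ell=-\operatorname{grad}P(E(\bar z)),\qquad e=2\delta(\bar u-\hat u).$$
Then $\|e\|_2\le2\delta$, and $\ell$ has the signs and the vanishing components required of a multiplier. By (3.1), the first variation of (3.13) yields
$$p(0)+d_1\mathcal L_\ell=d\pi(\bar y),\qquad\int_0^T(\nabla_uH-e)(u-\bar u)\,dt\le0\quad(u\in\mathcal U).$$
Varying $u$ on measurable subsets of $[0,T]$, with values in a countable dense subset of $U$, gives the pointwise inequality in Definition 2.1.

Now take $(X,v)$ and $\sigma$ as in part 2 of that definition. The first variation of (3.13) along $(X,v)$ vanishes, so
$$\ell\cdot\Phi'(X)=d\pi(X(0))+\langle e,v\rangle_{L^2}.$$
Every summand $\ell_i\Phi_i'(X)$ is nonnegative. With $\mathcal N=\|X\|_\infty+\|v\|_2$, it follows that
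$$|\ell_i|\,|\Phi_i'(X)|\le2\delta\mathcal N.$$
Also $|\Phi_i'(X)|\le2K\mathcal N$. Thus (3.12) gives
$$P''(\Phi'(X),\Phi'(X))\le C\mu^{-1}\sqrt\delta\,\mathcal N^2,$$
where $C$ depends only on $K$ and $r+j+k$.

The second variation of (3.13) is nonnegative. By Lemma 3.1,
$$\begin{aligned}2\int_0^T(\nabla_uH-e)(\sigma)\,dt+\mathcal Q_\ell(X,v)&\le P''(\Phi'(X),\Phi'(X))+\nabla^2\pi(X(0),X(0))+2\delta\|v\|_2^2\\&\le C\big(\mu^{-1}\sqrt\delta+\delta\big)\big(\|X\|_\infty^2+\|v\|_2^2\big).\end{aligned}$$
Divide $(\ell,e)$ by $\sum|\ell_i|$, which is at least $1$ by (3.12). This does not increase any error bound. Choose first $s\le\varepsilon/(2r)$ and then $\delta$ sufficiently small. The resulting process is an $\varepsilon$-extremal at $a$. $\square$

## 4 Appendix

The first two propositions are the standard formulas for warped products and conformal changes.

**Proposition 4.1.** *Let $g=d\varrho^2+A^2g_{S^d}+B^2dz^2$, where $A,B>0$ depend on $(\varrho,z)$. Use the frame $e_1=\partial_\varrho$, $e_2=B^{-1}\partial_z$, and let the subscript $S$ refer to any unit vector tangent to the sphere. For $F=F(\varrho,z)$,*
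$$\begin{gathered}(\nabla^2F)_{11}=F_{\varrho\varrho},\qquad(\nabla^2F)_{12}=\partial_\varrho(F_z/B),\\(\nabla^2F)_{22}=\frac1B\partial_z(F_z/B)+\frac{B_\varrho}BF_\varrho,\qquad(\nabla^2F)_S=\frac{A_\varrho F_\varrho+B^{-2}A_zF_z}A.\end{gathered}\tag{4.1}$$
*Furthermore, $\operatorname{Ric}=\operatorname{Ric}^0+\operatorname{Ric}^1$, where*
$$\operatorname{Ric}^0_{11}=-\frac{B_{\varrho\varrho}}B-d\frac{A_{\varrho\varrho}}A,\qquad\operatorname{Ric}^0_{22}=-\frac{B_{\varrho\varrho}}B-d\frac{A_\varrho B_\varrho}{AB},$$
$$\operatorname{Ric}^0_S=(d-1)\frac{1-A_\varrho^2}{A^2}-\frac{A_{\varrho\varrho}}A-\frac{A_\varrho B_\varrho}{AB},$$
$$\operatorname{Ric}^1_{12}=-\frac dA\partial_\varrho\Big(\frac{A_z}B\Big),\qquad\operatorname{Ric}^1_{22}=-\frac d{AB}\partial_z\Big(\frac{A_z}B\Big),$$
$$\operatorname{Ric}^1_S=-\frac1{AB}\partial_z\Big(\frac{A_z}B\Big)-(d-1)\Big(\frac{A_z}{AB}\Big)^2.$$
*Apart from those determined by symmetry, all other entries vanish.*

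**Proposition 4.2.** *For $g=e^{2\Theta}|dx|^2$ on $\mathbb R^3$, with Euclidean operations on the right-hand sides,*
$$\begin{aligned}\operatorname{Ric}&=-\partial^2\Theta+d\Theta\otimes d\Theta-(\Delta\Theta+|\partial\Theta|^2)I,\\\nabla^2F&=\partial^2F-d\Theta\otimes dF-dF\otimes d\Theta+\langle\partial\Theta,\partial F\rangle I.\end{aligned}\tag{4.2}$$

The last proposition is a known mean value inequality, whose short proof we include.

**Proposition 4.3.** *Let $M$ be complete with $\operatorname{Ric}\ge-\kappa g$, and let $0<s\le1$. If $F\ge0$ is smooth near $\overline B_s(x)$ and $\Delta F\le K$, where $K\ge0$, then*
$$\int_{B_s(x)}F\le C(n,\kappa)\,s^n\big(F(x)+Ks^2\big).$$

*Proof.* Let $\mathcal A(t)$ and $\mathcal V(t)$ be the area and volume of the sphere and ball of radius $t$ in the comparison space form. Define
$$\zeta(y)=\int_{\rho(x,y)}^s\frac{1-\mathcal V(t)/\mathcal V(s)}{\mathcal A(t)}\,dt$$
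on $B_s(x)$, and extend it by zero. Laplacian comparison gives, in distributions,
$$\Delta\zeta\ge-\delta_x+\mathcal V(s)^{-1}\mathbf 1_{B_s(x)}.$$
Volume comparison gives $\int\zeta\le Cs^2$. Testing the first inequality against $F$ proves the claim. $\square$
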